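\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\Res}{\operatorname{Res}}

\begin{document}
\sloppy
\title[Panjer type recursions with a shifted parameter]{On the limits of Panjer type recursions\\ with a shifted parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized Poisson distribution obeys a Panjer type recursion in which the Poisson parameter is shifted at every step. We determine how far such recursions reach among compound Poisson families, allowing any constant shift, any step length and arbitrary rational coefficients. Whenever a recursion exists, its minimal order is an explicit invariant of the variance function. Order one occurs if and only if the variance function is a polynomial of degree at most three. For compound Delaporte distributions with Borel summands, outside the Poisson and Bartlett cases, the minimal order is two. We also show that for generalized Poisson, compound Bartlett and compound Delaporte claim numbers and bounded, non-constant claim sizes of span one, every scheme built from finitely many linear recursions with rational coefficients needs at least $cN^2$ table entries to reach the $N$-th probability of the total claim size. Thus the triangular scheme of Finner, Kern and Scheer is of optimal size up to a constant factor.
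\end{abstract}

\maketitle
\allowdisplaybreaks

\section{Introduction}

We call a family of distributions $p(\theta;\cdot)$, $\theta>0$, on $\N_0$ \emph{additive} if its probability generating functions (pgf's) are
\begin{equation}\label{additive}
P_\theta(z)=\sum_{n=0}^\infty p(\theta;n)z^n=A(z)\exp\big(\theta(\psi(z)-\psi(1))\big),
\end{equation}
where $A$ is a pgf and $\psi$ is a positive multiple of the pgf of a distribution on $\N$. For $A=1$ this is a \emph{compound Poisson family}. In general, an independent random variable whose law does not depend on $\theta$ is added to the compound Poisson sum.

Our starting point is the work of Finner, Kern and Scheer \cite{FKS} on Borel summands. Let $\lambda\in(0,1)$ and let $G(z)=z\exp(\lambda(G(z)-1))$ be the pgf of the Borel distribution. The choice
\begin{equation}\label{Delaporte}
\psi(z)=G(z),\qquad A(z)=\left(\frac{1-\lambda}{1-\lambda G(z)}\right)^m,\quad m\geq0,
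\end{equation}
gives the compound Delaporte distribution with Borel summands. The case $m=0$ is the generalized Poisson distribution (GPD), and $m=1$ is the compound Bartlett distribution. In these two cases
\begin{equation}\label{shiftPanjer}
p(\theta;n)=\left(a+\frac bn\right)p(\theta+\lambda;n-1)\quad\text{ for }n\in\N,
\end{equation}
with $a,b$ depending on the parameters. From \eqref{shiftPanjer} the $N$-th probability of a total claim size is computed in \cite{FKS} by a triangular table with about $N^2/2$ entries. For integers $m\geq2$ their recursion has two terms and also shifts $m$, and the table grows like $N^3$. It is natural to ask which other summands admit recursions of this kind, how short these can be, and whether smaller tables would do.

Without the shift, Panjer's \cite{Pan} relation is solved only by the Poisson, binomial and negative binomial distributions; see Sundt and Jewell \cite{SJ}. These are also the lattice distributions in Morris' \cite{Mor} list of variance functions of degree at most two. Shifted recursions were introduced for the GPD by Ambagaspitiya and Balakrishnan \cite{AB}, and further examples were given by Ambagaspitiya \cite{Amb} and Hesselager \cite{Hes}. Unshifted recursions of higher order are constructed by Sundt \cite{Sun} and by Gerhold and Warnung \cite{GW}, and a recent extension to mixtures is \cite{TB}. We know of no earlier converse for shifted recursions with general coefficients, and of no lower bound for their order or cost.

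We say that an additive family has a \emph{recursion of order $r$}, with \emph{step} $k\in\N$ and \emph{slope} $\sigma\in\R$, if there are polynomials $c_0,\ldots,c_r$, not all zero, such that
\begin{equation}\label{rec}
\sum_{j=0}^r c_j(\theta,n)\,p(\theta+jk\sigma;n-jk)=0\quad\text{ for all }\theta\geq\theta_0,\ n\geq n_0,
\end{equation}
with some constants $\theta_0,n_0$. We will attach an integer $\chi(V)$ to the variance function $V$ of $\psi$ and prove that $r\geq\chi(V)$, whatever $A$, $k$ and $\sigma$ are. For a compound Poisson family the bound is attained as soon as there is any recursion. It follows that a compound Poisson family has a recursion of order one precisely if it belongs to the cubic class of Letac and Mora \cite{LM}. The idea that the order of a difference equation is an Euler characteristic is due to Loeser and Sabbah \cite{LS}; we comment on this in Section 3.4.

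Section 2 recalls variance functions and introduces $\chi(V)$. In Section 3 we determine the minimal order, list the compound Poisson families of order one, and find all additive families of order one that are compound distributions with Borel summands. Section 3.4 contains an overview. In Section 4 we turn to total claim sizes. We reduce the cubic table of \cite{FKS} to a quadratic one, and we show for bounded, non-constant claim sizes of span one that no finite system of linear recursions with rational coefficients does better, even if arbitrary real shifts of $\theta$ are allowed. Two lemmas on differential equations are proved in the Appendix.

\section{The variance function}

Let $\psi$ be as in \eqref{additive} and put $\mu(z)=z\psi'(z)$. Since $\mu$ is strictly increasing on $(0,1)$, the equation
$$V(\mu(z))=z\mu'(z)$$
defines a function $V$. It is the variance function of the natural exponential family generated by the compound Poisson distribution with $\theta=1$, and it does not depend on $A$. We have
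\begin{equation}\label{forms}
\frac{dz}z=\frac{d\mu}{V}\quad\text{ and }\quad d\psi=\frac{\mu\,d\mu}{V}.
\end{equation}
For Borel summands, differentiation of $z=Ge^{\lambda(1-G)}$ gives
\begin{equation}\label{BorelV}
\mu=\frac{G}{1-\lambda G}\quad\text{ and }\quad V(\mu)=\mu(1+\lambda\mu)^2.
\end{equation}

Suppose that $V$ is an algebraic function. Let $X$ be the compact Riemann surface of a finite extension of the field $\C(\mu,V)$, and write $\ord_\xi$ for the order of a function or differential at $\xi\in X$. We define
\begin{equation}\label{chi}
\chi(X)=\sum_{\xi\in X}\max\Big\{0,\ \ord_\xi\frac{d\mu}V,\ -\ord_\xi\mu\Big\},
\end{equation}
and we write $\chi(V)$ for the value on the surface of $\C(\mu,V)$ itself. Let $\Delta_\xi\in\N_0$ be the larger of the pole orders of the two differentials \eqref{forms} at $\xi$. It does not change if these are replaced by another basis of their linear span.

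\begin{lemma}\label{chilemma}
Let $V$ be algebraic and let $X$ as above have genus $g$.
\begin{itemize}
\item[(a)] For every meromorphic differential $\omega\neq0$ on $X$ we have
$$\chi(V)\leq\chi(X)=2g-2+\sum_{\xi}\Delta_\xi=\sum_\xi(\ord_\xi\omega+\Delta_\xi).$$
\item[(b)] If $V=V_1/V_2$ with coprime polynomials $V_1,V_2$, then
$$\chi(V)=\max\{\deg V_1-2,\ \deg V_2+1\}.$$
\item[(c)] We have $\chi(V)\geq1$, with equality if and only if $V$ is a polynomial of degree at most three.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The multiplicities of zeros of a differential and of poles of a function do not decrease when they are pulled back to a covering, so $\chi(V)\leq\chi(X)$. The summand in \eqref{chi} equals $\ord_\xi(d\mu/V)+\Delta_\xi$, and the orders of any nonzero differential add up to $2g-2$.

(b) The finite points contribute $\deg V_2$, and the point $\mu=\infty$ contributes $\max\{\deg V_1-\deg V_2-2,1\}$.

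(c) By \eqref{chi}, $\chi(V)$ is at least the number of poles of $\mu$, which is the degree of $\C(\mu,V)$ over $\C(\mu)$. Hence $\chi(V)=1$ forces $V$ to be rational, and (b) applies.
\end{proof}

We have $p(\theta;n)=e^{-\theta\psi(1)}s_n(\theta)$ with the polynomials
\begin{equation}\label{sn}
s_n(\theta)=\Res_{z=0}\,A(z)e^{\theta\psi(z)}z^{-n}\,\frac{dz}z.
\end{equation}
A shift of $\theta$ can be removed by a change of variable, which is Lagrange's inversion formula in residue form. For $\sigma\in\R$ put
\begin{equation}\label{wnu}
w=ze^{\sigma\psi(z)},\qquad D=w\frac{d}{dw},\qquad\nu=D\psi=\frac{\mu}{1+\sigma\mu}.
\end{equation}
Then $w$ is a local coordinate at $z=0$ and $dw/w=(1+\sigma\mu)\,dz/z$. Substituting $\theta=u-\sigma n$ in \eqref{sn} we obtain for all $u\in\C$
\begin{equation}\label{Lagrange}
\sum_{n=0}^\infty s_n(u-\sigma n)\,w^n=Be^{u\psi},\quad\text{ where }\quad B=\frac{A}{1+\sigma\mu}.
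\end{equation}

\section{Recursions with a shifted parameter}

\subsection{The minimal order}

The factors $e^{-jk\sigma\psi(1)}$ can be absorbed into the coefficients of \eqref{rec}, and we may multiply all coefficients by $n(n-1)\cdots(n-n_0+1)$. Hence a recursion of order $r$ exists if and only if there are polynomials $c_j$, not all zero, with
\begin{equation}\label{recs}
\sum_{j=0}^rc_j(\theta,n)\,s_{n-jk}(\theta+jk\sigma)=0\quad\text{ for all }\theta\in\C,\ n\in\N_0.
\end{equation}
Complex coefficients may be admitted, since we can pass to real or imaginary parts.

\begin{remark}
Polynomial dependence on $\theta$ is no restriction. Fix $r,k,\sigma$ and suppose that for each large $\theta$ there is a nontrivial relation \eqref{rec} whose coefficients are polynomials in $n$. Infinitely many $\theta$ share the same $n_0$ and the same bound for the degrees. The relation is then a system of linear equations in finitely many unknowns whose entries are polynomials in $\theta$. Its maximal minors have infinitely many zeros and thus vanish identically, so there is a nonzero polynomial solution. In particular, \eqref{shiftPanjer} with arbitrary functions $a(\theta)$, $b(\theta)$ is covered.
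\end{remark}

\begin{theorem}\label{main}
Let $\sigma\in\R$ and $w=ze^{\sigma\psi(z)}$.
\begin{itemize}
\item[(a)] If an additive family has a recursion of order $r$ with slope $\sigma$ and any step, then $w$ and $V$ are algebraic functions of $\mu$, and $r\geq\chi(V)$.
\item[(b)] If $A=1$ and $w$ is an algebraic function of $\mu$, then $V$ is algebraic and, for a suitable step, there is a recursion of order $\chi(V)$ with slope $\sigma$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put $x=w^k$ and $\tilde c_j(u,n)=c_j(u-\sigma n,n)$. By \eqref{Lagrange}, equation \eqref{recs} says that
\begin{equation}\label{ODE}
L_u(Be^{u\psi})=0\quad\text{ for all }u\in\C,\quad\text{ where }\quad L_u=\sum_{j=0}^rx^j\,\tilde c_j(u,D+jk).
\end{equation}
The function $e^{-u\psi}D^i(Be^{u\psi})=(D+u\nu)^iB$ is a polynomial in $u$ with leading term $B\nu^iu^i$. Let $d$ be the largest total degree of the $\tilde c_j$ and let $\bar c_j$ be the homogeneous part of $\tilde c_j$ of degree $d$. The coefficient of $u^d$ in $e^{-u\psi}L_u(Be^{u\psi})$ yields
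$$\sum_{j=0}^r\bar c_j(1,\nu)\,x^j=0.$$
Since $\nu$ is not constant, the coefficients in this equation do not all vanish. Thus $x$ and $w$ are algebraic over $\C(\nu)=\C(\mu)$. From
\begin{equation}\label{dlogw}
\frac{dx}{kx}=\frac{dw}w=\frac{1+\sigma\mu}{V}\,d\mu
\end{equation}
we see that $V$ belongs to the field $K=\C(x,\nu)$, so it is algebraic as well.

The field $K$ is a finite extension of $\C(x)$ and is closed under $D=kx\,d/dx$. By \eqref{ODE}, the operator obtained from $L_u$ on replacing $D$ by $D+u\nu$ lies in $K[D]$ and annihilates $B$. Let $M\in K[D]$ be a nonzero operator of least order with $MB=0$. Its order is positive because $B\neq0$, and by division with remainder it is a right factor of all these operators. The differentials $dx/x$ and $\nu\,dx/x=k\,d\psi$ span the same space as those in \eqref{forms}. Hence Lemma \ref{local} of the Appendix and Lemma \ref{chilemma}(a), both applied to the surface $X$ of $K$, give
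$$r\geq\sum_{\xi\in X}\Big(\ord_\xi\frac{dx}x+\Delta_\xi\Big)\geq\chi(V).$$

(b) By \eqref{dlogw}, $V$ is algebraic and the logarithmic derivative of $w$ with respect to $\mu$ lies in $K_0=\C(\mu,V)$. Let $k$ be the degree of $w$ over $K_0$. All conjugates of $w$ have the same logarithmic derivative, so their product is a constant multiple of $w^k$. Thus $x=w^k\in K_0$.

Let $X$ be the surface of $K_0$, of genus $g$, and regard $\Delta$ as a divisor. The poles of $x$ are poles of $dx/x$, so they lie in the support of $\Delta$. Put $r=\chi(V)$. Choose a positive multiple $E$ of $\Delta$, of degree greater than $2g-2$, that bounds the poles of $1,x,\ldots,x^r$. Let $\mathcal F$ be the space of functions with poles bounded by $E$, and $\Omega$ the space of differentials with poles bounded by $E+\Delta$. The Riemann--Roch theorem gives
$$\dim\Omega-\dim\mathcal F=(\deg E+\deg\Delta+g-1)-(\deg E+1-g)=r.$$
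Treat $\theta,n$ as indeterminates, extend scalars to $\C(\theta,n)$, and consider the linear map
$$\nabla:\mathcal F\to\Omega,\qquad\nabla h=dh+h\Big(\theta\,d\psi-n\,\frac{dz}z\Big).$$
It is injective, because the coefficient of $n$ is an injective map. So its cokernel has dimension $r$, and the $r+1$ differentials $x^j\,dz/z\in\Omega$ satisfy a relation
$$\sum_{j=0}^rc_j(\theta,n)\,x^j\,\frac{dz}z=\nabla h,$$
where $h$ and the $c_j$ depend polynomially on $\theta,n$ and the $c_j$ are not all zero. Now let $n\in\N_0$ and multiply by $e^{\theta\psi}z^{-n}$. All elements of $K_0$ are meromorphic at $z=0$, and the right-hand side becomes $d(he^{\theta\psi}z^{-n})$, which has no residue there. Since $x^j=z^{jk}e^{jk\sigma\psi}$, formula \eqref{sn} gives \eqref{recs}.
\end{proof}

For rational variance functions the condition of Theorem \ref{main} can be read off from a partial fraction expansion.

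\begin{cor}\label{rational}
Let $A=1$ and $V=V_1/V_2$ with coprime polynomials $V_1,V_2$. A recursion with slope $\sigma$ exists if and only if
$$\frac{1+\sigma\mu}{V(\mu)}=\sum_i\frac{e_i}{\mu-\mu_i}\quad\text{ with }e_i\in\Q,\ \mu_i\in\C.$$
In this case the minimal order is $\max\{\deg V_1-2,\deg V_2+1\}$.
\end{cor}

\begin{proof}
By \eqref{dlogw} the condition means that some power $w^k$, $k\in\N$, is a rational function of $\mu$. As seen in the proof of Theorem \ref{main}(b), this is equivalent to $w$ being algebraic in $\mu$. The order is given by Lemma \ref{chilemma}(b).
\end{proof}

\subsection{Recursions of order one}

We can now state the counterpart of the theorem of Sundt and Jewell. Write $\psi_1=\psi'(0)$. A distribution on $\N$ has span one if the greatest common divisor of its support is one.

\begin{theorem}\label{cubic}
If an additive family has a recursion of order one, then $V$ is a polynomial of degree at most three. For $A=1$ the converse holds. If $A=1$ and the summands have span one, then the families of order one are those with
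$$V(\mu)=\mu(1+\sigma\mu)(1+\tau\mu),\quad\sigma,\tau\geq0,$$
for which
\begin{equation}\label{realroots}
s_n(\theta)=\frac{\psi_1\theta}{\theta+\sigma}\,\frac{\theta+\sigma+\tau(n-1)}{n}\,s_{n-1}(\theta+\sigma)\quad\text{ for }n\geq1,
\end{equation}
and those with
$$V(\mu)=\mu\big((1+\sigma\mu)^2+\tau^2\mu^2\big),\quad\sigma\geq0,\ \tau>0,$$
for which
\begin{equation}\label{complexroots}
s_n(\theta)=\frac{\psi_1^2\theta}{\theta+2\sigma}\,\frac{(\theta+\sigma n)^2+\tau^2(n-2)^2}{n(n-1)}\,s_{n-2}(\theta+2\sigma)\quad\text{ for }n\geq2.
\end{equation}
\end{theorem}

\begin{proof}
The first assertion follows from Theorem \ref{main}(a) and Lemma \ref{chilemma}(c).

Now let $A=1$ and let $V$ be a polynomial of degree at most three. Dividing the summands by their span changes neither the degree of $V$ nor the existence of a recursion of order one, so we assume span one. If $\mu$ vanishes to order $e$ at $z=0$, then $V(0)=0$ and $V'(0)=e$. Comparing coefficients in $z\mu'=V(\mu)$ shows inductively that $\mu$ is a power series in $z^e$, so $e=1$. Hence $V=\mu(1+b\mu+c\mu^2)$ and $\mu=\psi_1z+b\psi_1^2z^2+\cdots$, which gives $b\geq0$.

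Let $\rho$ be the radius of convergence of $\mu$. The function $\mu$ is unbounded on $(0,\rho)$. This is clear for $\rho=\infty$. For finite $\rho$, a bounded solution of $z\mu'=V(\mu)$ would be analytic at $\rho$, contrary to Pringsheim's theorem. Therefore $V>0$ on $(0,\infty)$ and $c\geq0$. According to the sign of $b^2-4c$, $V$ has one of the two stated forms.

We use \eqref{wnu} with the $\sigma$ occurring in $V$ and write $Y=e^{u\psi}=\sum_ny_n(u)w^n$. The right-hand side of \eqref{Lagrange} is $(1-\sigma\nu)Y=Y-\sigma u^{-1}DY$, so that
\begin{equation}\label{sy}
s_n(\theta)=\frac\theta u\,y_n(u)\quad\text{ for }u=\theta+\sigma n.
\end{equation}
Moreover $D\nu=V/(1+\sigma\mu)^3$ and $\nu=\psi_1w+\cdots$. In the first case $D\nu=\nu(1+(\tau-\sigma)\nu)$, hence $\nu=\psi_1w/(1-(\tau-\sigma)\psi_1w)$ and
$$DY=\psi_1w\,\big(u+(\tau-\sigma)D\big)Y.$$
In the second case $D\nu=\nu(1+\tau^2\nu^2)$, hence $\nu=\psi_1w(1-\tau^2\psi_1^2w^2)^{-1/2}$ and
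$$(D^2-D)Y=\psi_1^2w^2\,(u^2+\tau^2D^2)Y.$$
Comparing coefficients of $w^n$ and using \eqref{sy} we obtain \eqref{realroots} and \eqref{complexroots}.
\end{proof}

The distributions in Theorem \ref{cubic} and product formulas for their probabilities are known from \cite{LM}. The new part is that no other summands are possible.

\subsection{Borel summands}

We return to the model of \cite{FKS} and let the number of Borel summands be the sum of a Poisson variable of parameter $\theta$ and an independent variable with an arbitrary pgf $H$. This is the additive family with $\psi=G$ and $A=H\circ G$. By \eqref{BorelV} we have $\chi(V)=1$, so the order is decided by $H$.

For $\sigma=\lambda$ we have $w=e^\lambda G$ and $B=(1-\lambda G)H(G)$. Hence \eqref{Lagrange} becomes
\begin{equation}\label{Appell}
p(\theta;n)=e^{-u}h_n(u),\quad u=\theta+\lambda n,\qquad\sum_{n=0}^\infty h_n(u)t^n=(1-\lambda t)H(t)e^{ut}.
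\end{equation}

\begin{theorem}\label{Borel}
The family with $\psi=G$ and $A=H\circ G$ has a recursion of order one if and only if
$$H(t)=\frac{e^{ct}\,\Pi(t)}{1-\lambda t}$$
for some $c\in\R$ and some polynomial $\Pi$.
\end{theorem}

\begin{proof}
The function $w=e^\lambda Ge^{(\sigma-\lambda)G}$ is algebraic over $\C(\mu)=\C(G)$ only for $\sigma=\lambda$. By Theorem \ref{main}(a) this is the only possible slope. With this slope $u=\theta+\lambda n$ is the same in all terms of \eqref{rec}. So a recursion of order one means that $h_n(u)/h_{n-k}(u)=R(u,n)$ for all large $n$, with a rational function $R$.

If $H$ has the stated form with $\Pi(t)=\sum_i\pi_it^i$, then
$$h_n(u)=\frac{(u+c)^n}{n!}\sum_i\pi_i\,\frac{n(n-1)\cdots(n-i+1)}{(u+c)^i},$$
and $k=1$ will do.

Conversely, let $R$ be given and let $e$ be the order of $H$ at zero. For $n\geq e$ the polynomial $h_n$ has degree $n-e$, and its leading coefficient is a fixed multiple of $1/(n-e)!$. In particular $R(u,n)\neq R(u,n-1)$. By \eqref{Appell} we have $h_n'=h_{n-1}$. Thus $\rho_n=h_n'/h_n=h_{n-1}/h_n$ satisfies
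$$\rho_n-\rho_{n-k}=\frac{\partial_uR(u,n)}{R(u,n)}\quad\text{ and }\quad\rho_{n-k}=\frac{R(u,n)}{R(u,n-1)}\,\rho_n.$$
Solving for $\rho_n$ we find coprime nonzero polynomials $a,b$ with
\begin{equation}\label{ab}
a(u,n)\,h_n(u)=b(u,n)\,h_{n-1}(u)\quad\text{ for all large }n.
\end{equation}
Let $d$ be the total degree of $b$. For large $n$ every zero of $h_n$ is a pole of $\rho_n$ and hence a zero of $b(\cdot,n)$, so $h_n$ has at most $d$ distinct zeros. Taking $n$ large enough, one of them, say $-c$, has multiplicity greater than $d$. It is then a zero of $h_n,h_{n-1},\ldots,h_{n-d}$. Consequently $b(-c,\cdot)$ has $d+1$ zeros and vanishes identically. By coprimality $a(-c,\cdot)$ does not, and \eqref{ab} shows that $h_j(-c)=0$ for all large $j$. This means that $(1-\lambda t)H(t)e^{-ct}$ is a polynomial. Since $H$ is real, so is $c$.
\end{proof}

\begin{cor}\label{Delorder}
For every real $m\geq0$ the family \eqref{Delaporte} satisfies
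\begin{equation}\label{Delrec}
p(\theta;n)=\sum_{i=1}^2\left(a_i+\frac{b_i}n\right)p(\theta+i\lambda;n-i)\quad\text{ for }n\in\N,
\end{equation}
where $a_1=2\lambda$, $b_1=\theta+\lambda(m-2)$, $a_2=-\lambda^2$ and $b_2=-\lambda\theta$. Its minimal order is one for $m\in\{0,1\}$ and two for all other $m$.
\end{cor}

\begin{proof}
Here $(1-\lambda t)H(t)$ is a multiple of $(1-\lambda t)^{1-m}$, which is entire only for $m\in\{0,1\}$. So Theorem \ref{Borel} settles order one. The generating function $\Phi$ of the $h_n(u)$ satisfies $(1-\lambda t)\Phi'=(u(1-\lambda t)+\lambda(m-1))\Phi$, that is,
$$nh_n=\big(u+\lambda(n+m-2)\big)h_{n-1}-\lambda u\,h_{n-2}.$$
For $u=\theta+\lambda n$ this is \eqref{Delrec}.
\end{proof}

The last display has the form of Schr\"oter's \cite{Sch} recursion for the Delaporte distribution itself. In contrast to Lemma 3.5 of \cite{FKS}, relation \eqref{Delrec} keeps $m$ fixed.

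\subsection{Overview of the families}

Table 1 collects the minimal orders. Its last column records whether $\mu$ is an algebraic function of $z$. This is the case $\sigma=0$ of Corollary \ref{rational}, and it will decide the cost of evaluation in Section 4.

\begin{table}[ht]\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}\hline
family & $V(\mu)$ & order & $\mu$ algebraic\\ \hline\hline
Poisson & $\mu$ & 1 & yes\\ \hline
negative binomial & $\mu(1+\tau\mu)$ & 1 & yes\\ \hline
GPD, compound Bartlett & $\mu(1+\lambda\mu)^2$ & 1 & no\\ \hline
Tak\'acs, $\sigma\neq\tau$ & $\mu(1+\sigma\mu)(1+\tau\mu)$ & 1 & iff $\sigma/\tau\in\Q$\\ \hline
strict arcsine & $\mu(1+\tau^2\mu^2)$ & 1 & yes\\ \hline
large arcsine & $\mu((1+\sigma\mu)^2+\tau^2\mu^2)$ & 1 & no\\ \hline
\eqref{Delaporte} with $m\neq0,1$ & $\mu(1+\lambda\mu)^2$ & 2 & no\\ \hline
Hinde--Dem\'etrio \cite{KDD} & $\mu+\mu^d$ & $d-2$ & yes\\ \hline
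ABM class \cite{BR} & $\mu(1+\mu)^d$ & none & no\\ \hline
\end{tabular}
\vspace*{1ex}
\caption{\small Minimal order of a recursion \eqref{rec}. Here $\sigma,\tau>0$, and $d\geq3$ is an integer. The Tak\'acs family is also known as the generalized negative binomial family.}
\end{table}

The last two rows follow from Corollary \ref{rational}. The function $1/(\mu+\mu^d)$ has simple poles with residues $1$ and $-1/(d-1)$, so every positive integer occurs as a minimal order. In the last row $(1+\sigma\mu)/V(\mu)$ has a multiple pole for every $\sigma$. The weighted distributions $p_k$ of \cite{FKS} are not listed. They are obtained from the GPD on multiplying by a rational function of $\theta$ and $n$, which does not affect the order.

Loeser and Sabbah \cite{LS} identify the rank of the Mellin transform of a holonomic system with an Euler characteristic. Theorem \ref{main} follows this principle, and the proof of part (b) is the usual reduction modulo exact forms in twisted de Rham cohomology. The additional work lies in deriving an algebraic curve from the recursion, in expressing the result through $V$ alone, and in showing that neither the slope, the step nor the unknown factor $A$ can lower the order.

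\section{The cost of evaluating total claim size distributions}

Let the number $Z$ of claims have distribution $p(\theta;\cdot)$ and let $T=U_1+\cdots+U_Z$, where the claim sizes $U_j$ are i.i.d.\ on $\N$ and independent of $Z$. Denote their probabilities by $f(j)$ and their pgf by $F$, and put $q(\theta;n)=P\{T=n\}$. We begin with the upper bound, for which we use the argument of Sundt \cite{Sun}.

\begin{theorem}\label{upper}
For the family \eqref{Delaporte} and $a_i,b_i$ as in Corollary \ref{Delorder} we have $q(\theta;0)=(1-\lambda)^me^{-\theta}$ and
$$q(\theta;n)=\sum_{i=1}^2\sum_{j=i}^n\left(a_i+\frac{b_ij}{in}\right)f^{*i}(j)\,q(\theta+i\lambda;n-j)\quad\text{ for }n\in\N.$$
\end{theorem}

\begin{proof}
For $\ell\geq i$ the conditional expectation of $U_1+\cdots+U_i$ given $U_1+\cdots+U_\ell=n$ is $in/\ell$. Hence
$$\left(a_i+\frac{b_i}\ell\right)f^{*\ell}(n)=\sum_{j=i}^n\left(a_i+\frac{b_ij}{in}\right)f^{*i}(j)\,f^{*(\ell-i)}(n-j).$$
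Multiply by $p(\theta+i\lambda;\ell-i)$, sum over $\ell$ and $i$, and use \eqref{Delrec}.
\end{proof}

So for every $m$ the value $q(\theta;N)$ is obtained from the triangle of entries $q(\theta+i\lambda;n)$ with $i,n\geq0$ and $i+n\leq N$. The third dimension of the table following Theorem 4.2 of \cite{FKS} is not needed.

To show that no further dimension can be saved we have to say which methods are admitted. A \emph{scheme} is a finite collection of identities
\begin{equation}\label{stencil}
\sum_{(s,j)\in\Sigma}c_{s,j}(\theta,n)\,q(\theta+s;n-j)=0\quad\text{ for all }\theta\geq\theta_0,\ n\geq n_0,
\end{equation}
where each $\Sigma\subset\R\times\N_0$ is finite and the $c_{s,j}$ are nonzero polynomials. The points of $\Sigma$ need not lie on a line, and the scheme may be tailored to the family and to $f$.

The \emph{cell} $(s,n)\in\R\times\Z$ stands for the value $q(\theta+s;n)$, and we call $n$ its row. Cells in rows $n\leq n_0$ are free initial values. A \emph{placement} of \eqref{stencil} is a set $\{(s_0+s,n-j):(s,j)\in\Sigma\}$ with $s_0\in\R$ and $n\geq n_0$. A \emph{table for $q(\theta;N)$} is a finite sequence of cells ending with $(0,N)$ such that each of them lies in a placement whose other cells are free or occur earlier. Thus every identity may be solved for any one of its terms.

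\begin{theorem}\label{lower}
Consider an additive family with $p(\theta;n)>0$ for all $n\in\N_0$, for which $V$ and $zA'/A$ are algebraic functions of $\mu$. Let the claim sizes be bounded, not constant and of span one.
\begin{itemize}
\item[(a)] If $\mu$ is an algebraic function of $z$, then there is an identity \eqref{stencil} with $s=0$ in all terms.
\item[(b)] Otherwise, for every scheme there is $c>0$ such that for all large $N$ every table for $q(\theta;N)$ has at least $cN^2$ cells.
\end{itemize}
Case {\rm(b)} applies to the family \eqref{Delaporte} for every $m\geq0$.
\end{theorem}

In case (a) a single column of cells suffices. This case rests on the known closure properties used in \cite{GW}, and we include it for contrast. The reason for (b) is that an identity for the distribution of $T$ must also hold for the joint distribution of $Z$ and $T$. For $\ell\in\N_0$ put
$$q_\ell(\theta;n)=P\{Z=\ell,\,T=n\}=p(\theta;\ell)f^{*\ell}(n),$$
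and let $q_\ell=0$ for all other $\ell\in\Q$.

\begin{lemma}\label{split}
In case {\rm(b)} there is a $\Q$-linear map $\kappa:\R\to\Q$ such that every identity \eqref{stencil} implies
$$\sum_{(s,j)\in\Sigma}c_{s,j}(\theta,n)\,q_{\ell-\kappa(s)}(\theta+s;n-j)=0\quad\text{ for all }\ell\in\Q,\ \theta\geq\theta_0,\ n\geq n_0.$$
\end{lemma}

\begin{proof}
We write $\zeta$ for the argument of $P_\theta$, $\psi$ and $\mu$, and work with meromorphic germs at $\zeta=1/2$. Let $K$ and $K'$ be the fields of those germs that are algebraic over $\C(\mu)$ and over $\C(\mu,\zeta)$, respectively. Both are closed under $\zeta\,d/d\zeta$ because $V$ is algebraic, and $\zeta\notin K$ by assumption.

The set $\Gamma=\{s\in\R:e^{s\psi}\in K'\}$ is a vector space over $\Q$. For $s\in\Gamma$ the functions $\zeta^ie^{js\psi}$, $i,j\in\N_0$, are linearly dependent over $K$. By Lemma \ref{exponentials} a quotient of two of them lies in $K$. Since $\zeta\notin K$, it follows that there is a unique $\kappa(s)\in\Q$ with
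\begin{equation}\label{kappa}
\zeta^{\kappa(s)}e^{s\psi}\in K.
\end{equation}
By uniqueness $\kappa$ is $\Q$-linear on $\Gamma$, and we extend it linearly to $\R$.

Fix $\theta$ and multiply \eqref{stencil} by $n(n-1)\cdots(n-n_0+1)$, so that it holds for all $n\in\N_0$. With the new coefficients put
$$\Phi_s(v,z)=\sum_{j:(s,j)\in\Sigma}c_{s,j}(\theta,z\partial_z)\big[z^jP_{\theta+s}(vF(z))\big].$$
Since $P_\theta(vF(z))$ is the joint pgf of $Z$ and $T$, our assumption is $\sum_s\Phi_s(1,z)=0$, and we have to show that $\sum_sv^{\kappa(s)}\Phi_s(v,z)=0$ for $v,z\in(0,1)$. By analyticity it suffices to do so near $v=1$, $z=F^{-1}(1/2)$. The chain rule gives
$$\Phi_s(v,z)=P_\theta(\zeta)e^{s\psi(\zeta)}W_s(\zeta,z)\quad\text{ with }\zeta=vF(z),$$
where $W_s$ is a finite sum of products of an element of $K$ and a rational function of $z$. All these factors are holomorphic near the point under consideration and do not involve $v$.

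For $v=1$ the variable $z=F^{-1}(\zeta)$ lies in $K'$, as $F$ is a polynomial. So the assumption is a linear relation over $K'$ between the functions $e^{s\psi}$. By Lemma \ref{exponentials} it holds separately for each coset $s_0+\Gamma$. For such a coset, \eqref{kappa} and $v=\zeta/F(z)$ give
$$\sum_{s\in s_0+\Gamma}v^{\kappa(s-s_0)}\Phi_s(v,z)=P_\theta(\zeta)e^{s_0\psi(\zeta)}W(\zeta,z),$$
where
$$W(\zeta,z)=\sum_{s\in s_0+\Gamma}\zeta^{\kappa(s-s_0)}e^{(s-s_0)\psi(\zeta)}\,F(z)^{-\kappa(s-s_0)}\,W_s(\zeta,z)$$
is holomorphic and is algebraic in the two variables $\mu(\zeta)$ and $z$. We know that $W$ vanishes on the curve $\zeta=F(z)$. If $W$ were not identically zero, it would satisfy a polynomial equation over $\C[\mu,z]$ with nonzero constant term $C(\mu,z)$, and we would get $C(\mu(F(z)),z)=0$. Then $\mu$ would be algebraic, contrary to the assumption. Hence $W=0$. Multiplying by $v^{\kappa(s_0)}$ and summing over the cosets completes the proof.
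\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
(a) Let $Q=P_\theta\circ F$. Then $zQ'/Q=\theta\alpha(z)+\beta(z)$ with algebraic functions $\alpha,\beta$. All quotients $Q^{(i)}/Q$ lie in the finite extension $\C(\theta,z,\alpha,\beta)$ of $\C(\theta,z)$. So $Q$ satisfies a linear differential equation whose coefficients are polynomials in $\theta$ and $z$, and comparison of coefficients gives the identity.

(b) Let $d\geq1$ be an upper bound for all $j$ occurring in the scheme. Choose an integer $n_1\geq\max\{n_0,0\}$ such that for $n\geq n_1$ none of the polynomials $c_{s,j}(\cdot,n)$ vanishes identically. Consider a table for $q(\theta;N)$ and an integer $h$ with $n_1+d\leq h<N$, and let $C_h$ be the set of cells of the table in rows $h-d+1,\ldots,h$. We will bound $|C_h|$ from below.

A cell in a row greater than $h$ is derived from a placement that lies in rows greater than $h-d\geq n_0$. Hence the part of the table in rows greater than $h$ is derived from $C_h$ alone. Subtract $h-n_1$ from the rows of these cells, of their placements and of $C_h$. The target becomes $(0,N')$ with $N'=N-h+n_1$, the set $C_h$ becomes a set $C'$ in rows at most $n_1$, and all placements used have $n>n_1$.

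The table is a combinatorial object, so we are free to choose $\theta$. We take it so large that all these finitely many placements are valid identities in which no coefficient vanishes. By Lemma \ref{split} and the linearity of $\kappa$, for each $\ell\in\N_0$ the array
$$\phi_\ell(s,n)=q_{\ell-\kappa(s)}(\theta+s;n)$$
satisfies the same identities. By induction along the table, if $\phi_\ell$ vanishes on $C'$, then it vanishes at $(0,N')$. But $\phi_\ell(0,N')=p(\theta;\ell)f^{*\ell}(N')$. On the other hand, $0\leq Z\leq T$ shows that at any cell of $C'$ at most $n_1+1$ of the arrays $\phi_\ell$ are nonzero. Therefore
\begin{equation}\label{cut}
(n_1+1)\,|C_h|\geq\#\{\ell\in\N_0:f^{*\ell}(N')>0\}.
\end{equation}

Let $a<b$ be two possible claim sizes. As the span is one, there is $n_2$ such that every integer $n\geq n_2$ is a sum of possible claim sizes. For $N'\geq n_2$ write $N'=n+abI$ with $I\in\N_0$ and $n_2\leq n<n_2+ab$. Each of the $I$ amounts $ab$ can be made up of either $b$ claims of size $a$ or $a$ claims of size $b$. So the right-hand side of \eqref{cut} is at least $I+1\geq(N-h-n_2)/(ab)$, and this last bound is trivial for $N'<n_2$. Every cell belongs to at most $d$ of the sets $C_h$. Summing \eqref{cut} over $h$ we find that the table has at least
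$$\frac{N^2}{2abd(n_1+1)}-O(N)$$
cells.

Finally, for \eqref{Delaporte} all probabilities are positive, and \eqref{BorelV} gives $zA'/A=m\lambda\mu(1+\lambda\mu)$. Since $z=Ge^{\lambda(1-G)}$, the function $\mu$ is not algebraic.
\end{proof}

\begin{remark}
For compound Delaporte claim numbers nothing is gained by also shifting $m$, as in \cite{FKS}. Admit identities with integer shifts of $m$ whose coefficients are polynomials in $\theta,m,n$ and which hold for all large integers $m$. A shift of $m$ multiplies $P_\theta$ by an element of $K$, so the proof of Lemma \ref{split} is unchanged. In the proof of Theorem \ref{lower}(b) the cells get a third coordinate, and $m$ is chosen together with $\theta$ so that no coefficient vanishes. The bound $cN^2$ follows as before.
\end{remark}

\begin{remark}
Theorem \ref{lower} concerns tables whose entries are probabilities of the total claim size. It says nothing about methods that use other quantities, such as the two-step method of Goovaerts and Kaas \cite{GK} or Fourier inversion. Also, the recursion of Theorem \ref{upper} has coefficients of both signs, and we make no claim about its numerical stability.
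\end{remark}

\appendix
\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{equation}{0}
\setcounter{theorem}{0}

We first prove the estimate used in Theorem \ref{main}(a). It relies on the following classical facts about formal solutions; see Chapter 3 of \cite{PS}. Let $\mathcal P=\bigcup_{e\in\N}\C((t^{1/e}))$ be the field of Puiseux series and let
\begin{equation}\label{formal}
L=\sum_{i=0}^Jb_i\Big(t\frac d{dt}\Big)^i,\quad b_i\in\mathcal P,\ b_J\neq0,\ J\geq1.
\end{equation}
The formal solutions of $LY=0$ form a space of dimension $J$ with a basis of elements $e^{Q}t^\gamma\varphi$. Here $Q$ is a polynomial without constant term in some $t^{-1/e}$, $\gamma\in\C$ and $\varphi\in\mathcal P[\log t]$. There is at least one such solution with $0\neq\varphi\in\mathcal P$. Expressions with different pairs $(Q,\gamma+\Q)$ are linearly independent. The degrees of the $J$ exponents $Q$ in the variable $1/t$, with $Q=0$ counted as degree zero, add up to the \emph{irregularity}
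$$\operatorname{irr}L=\ord b_J-\min_i\ord b_i.$$
The count of power series solutions in the next proof is Malgrange's \cite{Mal} index computation.

\begin{lemma}\label{local}
Let $K=\C(x,\nu)$ be a finite extension of $\C(x)$ with Riemann surface $X$, let $D=kx\,d/dx$, and let $\Delta_\xi$ be the larger of the pole orders of $dx/x$ and $\nu\,dx/x$ at $\xi$. Let $L_u=\sum_{i=0}^Jl_i(u,x)D^i$ with polynomials $l_i$ of degree at most $r$ in $x$ and $l_J\neq0$. Suppose that some $M\in K[D]$ of positive order is a right factor of $\sum_il_i(u,x)(D+u\nu)^i$ for every $u\in\C$. Then
$$r\geq\sum_{\xi\in X}\delta_\xi,\quad\text{ where }\quad\delta_\xi=\ord_\xi\frac{dx}x+\Delta_\xi.$$
\end{lemma}

\begin{proof}
Let $u$ be such that $l_J(u,\cdot)\neq0$. For $x_0\in\C$ let $v(x_0)$ be the order of $l_J(u,\cdot)$ at $x_0$, and put $v(\infty)=r-\deg l_J(u,\cdot)$. These numbers are nonnegative and add up to $r$. Only finitely many $\delta_\xi$ are nonzero, so it suffices to show for each fixed $x_0\in\C\cup\{\infty\}$ that
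\begin{equation}\label{localclaim}
v(x_0)\geq\sum_{x(\xi)=x_0}\delta_\xi
\end{equation}
for generic $u$, that is, for all $u$ outside a countable set. From now on $\xi$ runs over the points above $x_0$, and $e_\xi$ is the ramification index of $x$ at $\xi$. Put $t=x-x_0$, or $t=1/x$ if $x_0=\infty$.

\emph{Step 1: construction of solutions.} Each $\xi$ gives $e_\xi$ embeddings $\iota$ of $K$ into $\C((t^{1/e_\xi}))$ over $\C(x)$. They commute with $D$ and are permuted cyclically by the automorphism $S$ of $\mathcal P$ that multiplies $t^\gamma$ by $\exp(2\pi\mathrm i\gamma)$. Let $\nu_\iota$ and $M_\iota$ be the images of $\nu$ and $M$. The series $\nu_\iota$ are pairwise distinct, since $\nu$ generates $K$. Let $\psi_\iota$ be the solution of $D\psi_\iota=\nu_\iota$ without constant term; it may contain a multiple of $\log t$. For each $\iota$ choose a nonzero solution $B_\iota=e^Qt^\gamma\varphi$ of $M_\iota$ with $\varphi\in\mathcal P$.

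Call $\xi$ \emph{ordinary} if $\Delta_\xi=0$ and, for some $\iota$ belonging to $\xi$, the operator $M_\iota$ has a nonzero solution in $\mathcal P$. At an ordinary point we make a special choice. The terms of such a solution whose exponents lie in one class modulo $1/e_\xi$ form a solution by themselves. So we can take $B_\iota\in\mathcal P$ such that $S^{e_\xi}B_\iota$ is a multiple of $B_\iota$. For the other embeddings belonging to $\xi$ we take $SB_\iota,\ldots,S^{e_\xi-1}B_\iota$.

None of these choices depends on $u$, and by assumption
$$Y_\iota=B_\iota\,e^{u\psi_\iota}$$
is a formal solution of $L_u$. The quotient $D^iY_\iota/Y_\iota$ is a polynomial in $u$ over $\mathcal P$ of the form $\nu_\iota^iu^i$ plus terms of lower degree. Hence the Wronskian of all $Y_\iota$, divided by their product, is a polynomial in $u$ whose leading coefficient is the Vandermonde determinant of the $\nu_\iota$. For generic $u$ the $Y_\iota$ are therefore linearly independent.

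\emph{Step 2: the irregularity.} The differential $dx/x$ has at most simple poles. So if $\Delta_\xi\geq2$, then $\nu\,dx/x$ has a pole of order $\Delta_\xi$, and $\psi_\iota$ has degree $(\Delta_\xi-1)/e_\xi$ in $1/t$. For generic $u$ the exponent $Q$ of $Y_\iota$ has at least this degree. Consequently
\begin{equation}\label{irr}
\operatorname{irr}L_u\geq\sum_\xi\max\{\Delta_\xi-1,0\}.
\end{equation}
For $x_0\in\{0,\infty\}$ we have $D=\pm kt\,d/dt$, hence $\operatorname{irr}L_u\leq v(x_0)$. Moreover $\delta_\xi=\Delta_\xi-1$ in this case, so \eqref{localclaim} follows.

\emph{Step 3: the remaining points.} Let $x_0\notin\{0,\infty\}$, so that $\delta_\xi=e_\xi-1+\Delta_\xi$. Write $L_u$ in the form \eqref{formal} and put $\beta=-\min_i\ord b_i$. Since $\ord b_J=v(x_0)-J$, we have
\begin{equation}\label{index}
v(x_0)=\operatorname{irr}L_u+J-\beta.
\end{equation}
The operator $L_u$ maps $\C[[t]]$ into itself. It sends $t^n$ to $\pi(n)t^{n-\beta}$ plus higher terms, with a nonzero polynomial $\pi$. So for large $n$ it maps $t^n\C[[t]]$ bijectively onto $t^{n-\beta}\C[[t]]$. Its kernel in $\C[[t]]$ is thus isomorphic to the kernel of a linear map $\C^n\to\C^{n-\beta}$ and has dimension at least $\beta$. In other words, the power series solutions have codimension at most $J-\beta$ in the space of formal solutions.

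We bound this codimension from below. If $\xi$ is not ordinary, then for generic $u$ its solutions $Y_\iota$ have $Q\neq0$ or $\gamma\notin\Q$. For $\Delta_\xi=0$ this holds because $e^{u\psi_\iota}\in\mathcal P$ and $B_\iota\notin\mathcal P$. For $\Delta_\xi=1$ it holds because $\psi_\iota$ contains a nonzero multiple of $\log t$, and for $\Delta_\xi\geq2$ it follows from Step 2. Hence a linear combination of the $Y_\iota$ that is a power series involves ordinary points only. It is also fixed by $S$. The solutions belonging to one ordinary point are permuted cyclically by $S$ up to a scalar, so the fixed vectors in their span form a space of dimension at most one. It follows that
$$J-\beta\geq\sum_\xi e_\xi-\#\{\xi\text{ ordinary}\}\geq\sum_\xi\big(e_\xi-1+\min\{\Delta_\xi,1\}\big).$$
Together with \eqref{irr} and \eqref{index} this proves \eqref{localclaim}.
\end{proof}

The second lemma is a standard fact of differential algebra, whose short proof we include for completeness.

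\begin{lemma}\label{exponentials}
Let $K\supset\C$ be a field of meromorphic germs at a point $\zeta_0\neq0$ that is closed under $\partial=\zeta\,d/d\zeta$. Let $E_1,\ldots,E_n$ be nonzero germs with $\partial E_i/E_i\in K$ and $E_i/E_j\notin K$ for $i\neq j$. Then $E_1,\ldots,E_n$ are linearly independent over $K$.
\end{lemma}

\begin{proof}
Otherwise take a relation with the least number of terms. After renumbering it reads $\sum_{i=2}^{n'}\alpha_iE_i/E_1=1$ with $n'\geq2$ and nonzero $\alpha_i\in K$. Applying $\partial$ gives a shorter relation over $K$, all of whose terms must vanish. So $\alpha_2E_2/E_1$ is constant and $E_2/E_1\in K$, a contradiction.
\end{proof}

\end{document}
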